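# A Short Proof of the Chua–Tunçel Theorem on Weighted Central Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chua and Tunçel measure the efficiency of a semidefinite representation of a homogeneous cone by the size of a neighbourhood on which a natural map between two central paths is a diffeomorphism. Their main theorem consists of a derivative estimate and the invertibility of $(X,S)\mapsto L_S^TXL_S$ near a weighted central path of a primal-dual strictly feasible semidefinite program. We derive both from one elementary inequality for triangular matrices. Applied to a tangent direction, it gives the estimate; applied to the difference of two points, it gives global injectivity. The resulting neighbourhood is at least as large as the original one. The estimate is false as printed in their report, where a scaling operator appears in place of its dual counterpart. We prove it with the dual operator and the original constants, and find the best factor by which the printed version can be repaired.

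**Keywords:** semidefinite programming, semidefinite representations, weighted central path, Cholesky factorization, homogeneous cones

**AMS Subject Classification:** 90C22, 90C51, 90C25

## 1 Introduction, Background and Definitions

An optimization problem over a homogeneous cone can be treated directly or rewritten as a semidefinite program. The two formulations use different barriers and, in general, have different central paths. Chua and Tunçel [3] identified the central path of the first with a *weighted* central path of the second. They then judged a representation by how far from this path the correspondence between the two paths remains a diffeomorphism. Their main result on this question, [3, Theorem 6.1 and Corollary 6.1], is the subject of this note.

Let $\mathbb S^n$ be the space of symmetric matrices of order $n$, and let $\mathbb S^n_{++}$ be its cone of positive definite matrices. We write $X\succ0$ for $X\in\mathbb S^n_{++}$. On all square matrices we use the inner product $\langle A,B\rangle=\operatorname{tr}A^TB$, its norm $\|\cdot\|_F$, and the operator norm $\|\cdot\|_2$. For $S\succ0$, let $L_S$ be the lower triangular matrix with positive diagonal such that $S=L_SL_S^T$. The Cholesky recursion shows that $L_S$ is real analytic in $S$.

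Given a subspace $\mathbb L\subseteq\mathbb S^n$ and $\bar X,\bar S\in\mathbb S^n$, the strictly feasible primal-dual pairs form the set
$$\mathcal F:=\{(X,S):X\in\bar X+\mathbb L,\ S\in\bar S+\mathbb L^\perp,\ X\succ0,\ S\succ0\}.$$
As in [3], we assume throughout that $\mathcal F\neq\emptyset$. Then $\mathcal F$ is an open subset of an affine space of the same dimension as $\mathbb S^n$.

For positive weights $\alpha=(\alpha_1,\dots,\alpha_n)$, put
$$D:=\operatorname{Diag}(\alpha),\qquad \kappa:=\frac{\alpha_{\max}}{\alpha_{\min}},\qquad \rho:=\max_{j\le i}\frac{\alpha_j}{\alpha_i},$$
so that $1\le\rho\le\kappa$. Define
$$\mathcal T(X,S):=L_S^TXL_S,\qquad \tau(T):=D^{-1/2}TD^{-1/2}.$$

**Definition 1.1.** *For $\gamma\ge0$, let*
$$\hat N(\gamma):=\{(X,S)\in\mathcal F:\|\tau(\mathcal T(X,S))-\mu I\|_2\le\gamma\mu\text{ for some }\mu>0\},$$
*and let $N(\gamma)$ be the same set with all weights equal to one. The weighted central path is $\hat N(0)$, and the standard central path is $N(0)$.*

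The two scaling operators of [3] act entrywise, and we extend them to all square matrices:
$$(\mathcal M_*Y)_{ij}:=\sqrt{\alpha_{\max\{i,j\}}}\;Y_{ij},\qquad (\mathcal MY)_{ij}:=\sqrt{\alpha_{\min\{i,j\}}}\;Y_{ij}.$$
For $X,S\succ0$ and $\Delta X,\Delta S\in\mathbb S^n$, denote the scaled directions and the derivative of $\mathcal T$ by
$$V:=L_S^{-1}(\Delta S)L_S^{-T},\qquad W:=L_S^T(\Delta X)L_S,\qquad H:=d\mathcal T(X,S)[\Delta X,\Delta S].\tag{1}$$

The result to be proved makes two assertions for every $\gamma\in[0,1/\sqrt{2\kappa})$.

- **The estimate.** If $\mu>0$, $\|\tau(\mathcal T(X,S))-\mu I\|_2\le\gamma\mu$ and $\langle\Delta X,\Delta S\rangle\ge0$, then
$$\max\{\mu\|\mathcal M_*V\|_F,\ \|\mathcal M_*^{-1}W\|_F\}\le\frac{\|D^{-1/4}HD^{-1/4}\|_F}{\kappa^{-1/4}-\sqrt2\,\kappa^{1/4}\gamma}.\tag{2}$$
- **Invertibility.** The map $\mathcal T$ is invertible on $\hat N(\gamma)$, and $\mathcal T^{-1}\circ\tau\circ\mathcal T$ is a diffeomorphism there.

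We have made one correction. In the report [3], inequality (2) is printed with $\mathcal M$ instead of $\mathcal M_*$, and Example 3.1 shows that this version is false. The operator $\mathcal M_*$ is the natural one, since $\|\mathcal M_*V\|_F$ is the local norm of $\Delta S$ for the dual weighted barrier.

The argument in [3] proceeds in stages. It first treats unit weights, using two matrix lemmas and a pair of equivalent linear systems. It then treats general weights by a second estimate, rescaled by $D^{\pm1/4}$. Finally, it infers invertibility from nonsingularity of the Jacobian, which by itself gives only local invertibility. Global results for interior-point maps of this kind were obtained by Monteiro and Pang [4] and Monteiro and Zanjácomo [7] through the theory of local homeomorphisms. The weighted centres and the associated Cholesky search directions are studied by Chua [1, 2].

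Our simplification comes from allowing nonsymmetric matrices. If the difference of two points is scaled on the left by the Cholesky factor at one point and on the right by the factor at the other, then equality of their images under $\mathcal T$ becomes an equation of the same form as the linearized one. A single inequality, proved in Section 2, therefore gives both the estimate and global injectivity, for all weights at once. Section 3 draws these conclusions and adds a standard compactness argument for surjectivity. The only result used beyond elementary linear algebra and analysis is the inverse function theorem. In particular, we neither use nor reprove the auxiliary unit-weight result [3, Theorem 5.1].

## 2 Monotone Solutions of a Triangular Matrix Equation

The last step of the next proof, which uses monotonicity and absorbs an error term, is the technique of Monteiro and Tsuchiya [5], also followed in [3]. For $P=Q$ and $D=I$, the last inequality in (4) is the triangular estimate of Monteiro and Zanjácomo [6]. The feature we need in addition is that $P$ and $Q$ may differ.

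**Lemma 2.1.** *Let $\mu>0$ and $\gamma\ge0$, with $\theta:=\gamma\sqrt{1+\rho}<1$, and let $T\in\mathbb S^n$ satisfy $\|\tau(T)-\mu I\|_2\le\gamma\mu$. Let $P,Q$ be lower triangular with $P_{ii}Q_{ii}\ge0$ for all $i$. If $V,W,H\in\mathbb R^{n\times n}$ satisfy*
$$V=P+Q^T,\qquad H=TP+Q^TT+W,\qquad\langle V,W\rangle\ge0,$$
*then*
$$\max\{\mu\|\mathcal M_*V\|_F,\ \|\mathcal M_*^{-1}W\|_F\}\le\frac{\|\mathcal M_*^{-1}H\|_F}{1-\gamma\sqrt{1+\rho}}.\tag{3}$$

*Proof.* Write $T=\mu D+D^{1/2}ED^{1/2}$, where $E\in\mathbb S^n$ and $\|E\|_2\le\gamma\mu$. Put $A:=ED^{1/2}P$ and $B:=ED^{1/2}Q$. Triangularity gives $DP+Q^TD=\mathcal M_*^2V$, so
$$H=\mu\mathcal M_*^2V+W+R,\qquad\text{where }R_{ij}=\sqrt{\alpha_i}\,A_{ij}+\sqrt{\alpha_j}\,B_{ji}.$$
By Cauchy–Schwarz, $R_{ij}^2\le(\alpha_i+\alpha_j)(A_{ij}^2+B_{ji}^2)$. Since $\alpha_i+\alpha_j\le(1+\rho)\alpha_{\max\{i,j\}}$, we get
$$\begin{aligned}\|\mathcal M_*^{-1}R\|_F^2&\le(1+\rho)\big(\|A\|_F^2+\|B\|_F^2\big)\\&\le\theta^2\mu^2\big(\|D^{1/2}P\|_F^2+\|D^{1/2}Q\|_F^2\big)\le\theta^2\mu^2\|\mathcal M_*V\|_F^2.\end{aligned}\tag{4}$$
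The last step holds because $\|\mathcal M_*V\|_F^2$ exceeds the preceding bracket by $2\sum_i\alpha_iP_{ii}Q_{ii}\ge0$.

Let $m$ be the left side of (3). As $\langle\mathcal M_*V,\mathcal M_*^{-1}W\rangle=\langle V,W\rangle\ge0$,
$$m\le\|\mu\mathcal M_*V+\mathcal M_*^{-1}W\|_F=\|\mathcal M_*^{-1}(H-R)\|_F\le\|\mathcal M_*^{-1}H\|_F+\theta m.\qquad\square$$

## 3 Invertibility near the Weighted Central Paths

We apply the lemma twice. Since $1+\rho\le2\kappa$, the range of $\gamma$ below contains the range considered in [3].

**Theorem 3.1.** *Let $X,S\succ0$ and $T:=\mathcal T(X,S)$. Suppose that $\|\tau(T)-\mu I\|_2\le\gamma\mu$, where $\mu>0$ and $0\le\gamma<1/\sqrt{1+\rho}$.*

1. *If $\Delta X,\Delta S\in\mathbb S^n$ and $\langle\Delta X,\Delta S\rangle\ge0$, then the matrices in (1) satisfy (3). If also $\gamma<1/\sqrt{2\kappa}$, they satisfy (2).*
2. *If $X',S'\succ0$, $\langle X'-X,S'-S\rangle\ge0$ and $\mathcal T(X',S')=T$, then $(X',S')=(X,S)$.*

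*Proof.* For Part 1, write the derivative of $L_S$ in the direction $\Delta S$ as $L_SP$, with $P$ lower triangular. Differentiating $L_SL_S^T$ and $L_S^TXL_S$ gives
$$V=P+P^T,\qquad H=TP+P^TT+W.$$
Since $\langle V,W\rangle=\langle\Delta X,\Delta S\rangle$, Lemma 2.1 with $Q=P$ gives (3). Comparing entries shows that $\|\mathcal M_*^{-1}H\|_F\le\kappa^{1/4}\|D^{-1/4}HD^{-1/4}\|_F$. Together with $1+\rho\le2\kappa$, this gives (2).

For Part 2, let $G:=L_S^{-1}L_{S'}$, which is lower triangular with positive diagonal. This time, take
$$V:=L_S^{-1}(S'-S)L_{S'}^{-T}=G-G^{-T},\qquad W:=L_S^T(X'-X)L_{S'}=G^{-T}T-TG.$$
By cyclicity of the trace, $\langle V,W\rangle=\langle X'-X,S'-S\rangle\ge0$. The lower triangular matrices $P:=G-I$ and $Q:=I-G^{-1}$ satisfy
$$V=P+Q^T,\qquad TP+Q^TT+W=0,\qquad P_{ii}Q_{ii}=\frac{(G_{ii}-1)^2}{G_{ii}}\ge0.$$
Lemma 2.1 with $H=0$ gives $V=W=0$, so $S'=S$ and $X'=X$. $\square$

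Any two points of $\mathcal F$ satisfy $\langle X'-X,S'-S\rangle=0$. Hence $\mathcal T$ is injective on $\hat N(\gamma)$, and the corrected form of [3, Theorem 6.1] is proved. The next example shows why the correction is needed.

**Example 3.1.** Let $n=2$ and $\alpha=(\kappa,1)$ with $\kappa>1$. Take $\mu=1$, $\gamma=0$ and
$$X=D,\qquad S=I,\qquad\Delta X=0,\qquad\Delta S=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
Then $H=V=\mathcal M_*V=\Delta S$, and both sides of (2) equal $\sqrt2$. However, $\|\mathcal MV\|_F=\sqrt{2\kappa}$. So the version with $\mathcal M$ fails by the factor $\sqrt\kappa$.

In general, corresponding multipliers of $\mathcal M$ and $\mathcal M_*$ differ by a factor of at most $\sqrt\kappa$. By (2), the version with $\mathcal M$ therefore becomes true when its right side is multiplied by $\sqrt\kappa$, and the example shows that no smaller function of $\kappa$ suffices. $\square$

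To form $\mathcal T^{-1}\circ\tau\circ\mathcal T$, we also need to know that $\mathcal T$ attains the required values. The compactness argument used for this is standard in the study of central paths; compare [4, 7].

**Corollary 3.1.** *Suppose $\mathcal F\neq\emptyset$ and $0\le\gamma<1/\sqrt{1+\rho}$. Then $\mathcal T^{-1}\circ\tau\circ\mathcal T$ is a well-defined bijection from $\hat N(\gamma)$ onto $N(\gamma)$. It is the restriction of a real analytic diffeomorphism between open subsets of $\mathcal F$.*

*Proof.* For each positive weight vector $\beta$, with its associated $\tau_\beta$ and $\rho_\beta$, let
$$\Omega_\beta:=\{T\in\mathbb S^n:\|\tau_\beta(T)-I\|_2<1/\sqrt{1+\rho_\beta}\},\qquad\Omega:=\bigcup_\beta\Omega_\beta\subseteq\mathbb S^n_{++}.$$
Each $\Omega_\beta$ is open and convex and contains $\operatorname{Diag}(\beta)$. These diagonal matrices form a convex set, so $\Omega$ is open and connected. Let $\mathcal U:=\{(X,S)\in\mathcal F:\mathcal T(X,S)\in\Omega\}$.

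Tangent directions to $\mathcal F$ satisfy $\langle\Delta X,\Delta S\rangle=0$. By Theorem 3.1, $\mathcal T$ is injective on $\mathcal U$ and has nonsingular derivative there. By the inverse function theorem, it is an analytic diffeomorphism from $\mathcal U$ onto an open subset of $\Omega$. We show that this subset is nonempty and closed in $\Omega$, and hence equals $\Omega$. Fix $(X_0,S_0)\in\mathcal F$.

The function $\langle S_0,X\rangle-\ln\det X$ has compact sublevel sets on $(\bar X+\mathbb L)\cap\mathbb S^n_{++}$. At a minimizer $X$ we have $S_0-X^{-1}\in\mathbb L^\perp$. Thus $(X,X^{-1})\in\mathcal F$, and its image is $I\in\Omega$.

Next, let $(X_k,S_k)\in\mathcal U$ and $T_k:=\mathcal T(X_k,S_k)\to T\in\Omega$. From $\langle X_k-X_0,S_k-S_0\rangle=0$ we get
$$\langle X_k,S_0\rangle+\langle X_0,S_k\rangle=\operatorname{tr}T_k+\langle X_0,S_0\rangle,$$
so the sequence $(X_k,S_k)$ is bounded. A limit point $(X,S)$ is positive semidefinite, satisfies the affine constraints, and has $\det X\det S=\det T>0$. It therefore lies in $\mathcal F$, and $\mathcal T(X,S)=T$. This proves $\mathcal T(\mathcal U)=\Omega$.

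Finally, let $C:=\bigcup_{\mu>0}\Omega_{\mu\alpha}$. Since $\rho\ge1$, we have $\tau(\Omega_{\mu\alpha})\subseteq\Omega_{(\mu,\dots,\mu)}$. Thus $C$ and $\tau(C)$ are open subsets of $\Omega$, and $\mathcal T^{-1}\circ\tau\circ\mathcal T$ is an analytic diffeomorphism between their preimages in $\mathcal F$. By Definition 1.1, these preimages contain $\hat N(\gamma)$ and $N(\gamma)$ respectively, and the map carries the first set onto the second. $\square$

The guaranteed radius $1/\sqrt{1+\rho}$ depends on the order of the weights. For nondecreasing weights it equals $1/\sqrt2$, however large $\kappa$ may be. We end with a variant of [3, Example 6.2] showing that, for every weight vector with $\rho>1$, the radius on which $d\mathcal T$ is guaranteed to be nonsingular cannot be increased by a factor of $2\sqrt2$.

**Example 3.2.** Suppose $\rho>1$. Rescaling $\alpha$ does not change $\hat N(\gamma)$, so assume that $\alpha_j=\rho$ and $\alpha_i=1$ for some $j<i$. Put
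$$t:=\sqrt{\frac{8\rho}{9+\rho}},\qquad X:=D+t(e_ie_j^T+e_je_i^T),\qquad S:=I,$$
where $e_i,e_j$ are coordinate vectors. Then $\|\tau(X)-I\|_2=\sqrt{8/(9+\rho)}<1$, so $X\succ0$. Let $P$ vanish outside its principal submatrix indexed by $j,i$, and let that submatrix be
$$\begin{pmatrix}-3t/(4\rho)&0\\1&-t/4\end{pmatrix}.$$
For $\Delta S:=P+P^T\ne0$ and $\Delta X:=-(XP+P^TX)$, we have $d\mathcal T(X,S)[\Delta X,\Delta S]=0$ and
$$\langle\Delta X,\Delta S\rangle=-2\Big(1-\frac{9t^2}{8\rho}-\frac{t^2}{8}\Big)=0.$$
Hence, for the problem with $\bar X=X$, $\bar S=I$ and $\mathbb L=\operatorname{span}\{\Delta X\}$, the derivative of $\mathcal T$ on $\mathcal F$ is singular at a point of $\hat N\big(\sqrt{8/(9+\rho)}\big)$. $\square$

## References

[1] C. B. Chua, A new notion of weighted centers for semidefinite programming, *SIAM J. Optim.* 16 (2006) 1092–1109.

[2] C. B. Chua, Target following algorithms for semidefinite programming, *Research Report CORR 2006-10*, University of Waterloo, May 2006.

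[3] C. B. Chua and L. Tunçel, Invariance and efficiency of convex representations, *Research Report CORR 2004-18*, University of Waterloo, June 2004, revised December 2005. All statements cited here refer to this revision.

[4] R. D. C. Monteiro and J.-S. Pang, On two interior-point mappings for nonlinear semidefinite complementarity problems, *Math. Oper. Res.* 23 (1998) 39–60.

[5] R. D. C. Monteiro and T. Tsuchiya, Polynomial convergence of a new family of primal-dual algorithms for semidefinite programming, *SIAM J. Optim.* 9 (1999) 551–577.

[6] R. D. C. Monteiro and P. Zanjácomo, Implementation of primal-dual methods for semidefinite programming based on Monteiro and Tsuchiya Newton directions and their variants, *Optim. Methods Softw.* 11/12 (1999) 91–140.

[7] R. D. C. Monteiro and P. Zanjácomo, General interior-point maps and existence of weighted paths for nonlinear semidefinite complementarity problems, *Math. Oper. Res.* 25 (2000) 381–399.
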